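\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of the existence of well-behaved piecewise linear interpolations in general dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Ploussard, Li and Pavi\v{c}evi\'{c}: every continuous piecewise linear (CPWL) interpolation of a data set in dimension $d$ has a well-behaved version, in which each affine piece keeps its data points and interpolates at least $d+1$ points. Each piece is tilted independently of the others, without crossing any data point. A single max-min formula then assembles the tilted pieces. The proof uses neither a difference-of-convex representation nor the adjacency of affine domains, and the data need not be in general position.
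\end{abstract}

\section{Introduction}

A continuous piecewise linear (CPWL) function is a continuous function assembled from finitely many affine pieces. When such a function is fitted to a data set in dimension $d$, a piece that interpolates at most $d$ points is not determined by those points and may be very steep. This is an obstacle to bounding the variables in mixed-integer linear programming (MILP) formulations of the fitting problem, such as the one in \cite{KL21}.

Ploussard, Li and Pavi\v{c}evi\'{c} \cite{PLP25} call an interpolation \emph{well-behaved} when it has no such piece. Their main result (Theorem~1 of the arXiv version) states that any CPWL interpolation can be made well-behaved without adding a piece and without taking a data point away from any piece. Their proof, the only earlier one we know of, starts from the difference-of-convex (DC) representation of \cite{KS87} and derives an inequality between neighboring pieces. It then tilts one piece subject to these inequalities, redraws the boundaries between that piece and its neighbors, and repeats the procedure on the new function. The delicate part is the redrawing, since the new domains must fit together into a continuous interpolation after every step.

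A separate line of work writes a CPWL function on a convex set as a maximum of minima of its own pieces (\cite{TM99,Ovc02}). The proof in \cite{Ovc02} rests on a comparison of the pieces on two regions (Lemma~4.1 of the arXiv version). Lemma~\ref{lemma_two_points} below is the pointwise form of that known result, and the idea of proving it by comparison with a chord is also known (see \cite[Appendix~D]{ZB24} and its references). Max-min expressions built from sample points are used in model predictive control (\cite{XLDX21}).

This paper applies the max-min idea to the theorem of \cite{PLP25}. We keep from \cite{PLP25} the idea of tilting a piece until it meets further points, which is the usual argument for reaching a vertex of a polyhedron (\cite[Chapter~2]{BT97}). Our contribution is the observation that a tilt only needs to respect the side of the piece on which each data point lies. This has two consequences. First, the pieces can be tilted independently, so the DC representation, the neighboring pieces, the redrawing of domains and the intermediate interpolations all disappear from the proof. Second, the theorem extends to points that are not in general position, such as points on a grid, a case that \cite{PLP25} leaves for future work. No cited result is used in the proofs.

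Section~\ref{sec_background} fixes the notation. Section~\ref{sec_well_behaved} states and proves the theorem, and Section~\ref{sec_conclusions} concludes. The appendix, which is not needed for the proof, shows that the theorem fails if the affine domains are required to be convex.

\section{Background}
\label{sec_background}

Consider a data set $S=(\bm{x}_i,z_i)_{i=1,\dots,N}$, with distinct $\bm{x}_i\in\mathbb{R}^d$ and with $z_i\in\mathbb{R}$, and write $D$ for the convex hull of the $\bm{x}_i$. All definitions in this paper are those of \cite{PLP25}.

\begin{definition}
\label{def_cpwl}
A continuous function $f:D\to\mathbb{R}$ is CPWL, with affine pieces $f_1,\dots,f_P$ and affine domains $D_1,\dots,D_P$, if the $D_k$ are compact sets with union $D$, the $f_k$ are affine, and $f=f_k$ on $D_k$ for each $k$.
\end{definition}

As in \cite{PLP25}, domains may overlap or be empty, and pieces may coincide. We regard each $f_k$ as an affine function on all of $\mathbb{R}^d$, fixing one extension if there are several.

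\begin{definition}
A function $f:D\to\mathbb{R}$ is an interpolation of $S$ if $f(\bm{x}_i)=z_i$ for all $i$. It is an $\varepsilon$-approximation of $S$ if $|f(\bm{x}_i)-z_i|\leq\varepsilon$ for all $i$.
\end{definition}

\section{Well-behaved CPWL interpolations}
\label{sec_well_behaved}

This section recalls the notion of a well-behaved version, proves two elementary lemmas, and combines them.

\begin{definition}
\label{def_well_behaved}
A CPWL interpolation of $S$ is well-behaved if each of its affine domains contains at least $d+1$ of the points $\bm{x}_i$.
\end{definition}

\begin{definition}
\label{def_version}
Let $f$ be a CPWL interpolation of $S$ with domains $D_1,\dots,D_P$. A well-behaved version of $f$ is a well-behaved CPWL interpolation $g$ of $S$ with domains $D'_1,\dots,D'_P$ such that $\bm{x}_i\in D_k$ implies $\bm{x}_i\in D'_k$, for all $i$ and $k$. For a CPWL $\varepsilon$-approximation $f$ of $S$, the same definition applies with $S$ replaced by $(\bm{x}_i,f(\bm{x}_i))_{i=1,\dots,N}$.
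\end{definition}

\begin{lemma}
\label{lemma_two_points}
Let $f:D\to\mathbb{R}$ be CPWL and let $\bm{x},\bm{y}\in D$. Then some piece $f_k$ satisfies $f_k(\bm{x})\geq f(\bm{x})$ and $f_k(\bm{y})\leq f(\bm{y})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma_two_points}]
Restrict $f$ and the $f_k$ to the segment from $\bm{x}$ to $\bm{y}$, parametrized by $[0,1]$. After subtracting the same affine function from all of them, we may assume $f(0)=f(1)=0$. Choose $0=t_0<\dots<t_m=1$ to include every point where two distinct restricted pieces meet. By continuity, $f$ agrees with a single piece on each $[t_{r-1},t_r]$. Take the first $r\geq1$ with $f(t_r)\leq0$. The piece $f_k$ used on $[t_{r-1},t_r]$ satisfies $f_k(t_{r-1})\geq0\geq f_k(t_r)$. It is therefore nonincreasing, and $f_k(0)\geq0\geq f_k(1)$.
\end{proof}

\begin{lemma}
\label{lemma_tilt}
Assume that the $\bm{x}_i$ affinely span $\mathbb{R}^d$. For every affine function $\ell$, there is an affine function $h$ such that $h(\bm{x}_i)=z_i$ for at least $d+1$ indices $i$ and, for all $i$,
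\begin{equation}
\label{eq_sides}
\ell(\bm{x}_i)\geq z_i\ \Rightarrow\ h(\bm{x}_i)\geq z_i,
\qquad
\ell(\bm{x}_i)\leq z_i\ \Rightarrow\ h(\bm{x}_i)\leq z_i.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma_tilt}]
Among the affine functions satisfying \eqref{eq_sides}, which include $\ell$, choose $h$ interpolating as many points of $S$ as possible. Suppose that it interpolates at most $d$ points. Then some nonzero affine function $u$ vanishes at the corresponding $\bm{x}_i$. By the spanning assumption, $u$ does not vanish at every $\bm{x}_i$, so the set of $t\in\mathbb{R}$ for which $h+tu$ interpolates an additional point is finite and nonempty. Take such a $t$ with $|t|$ smallest. On the way from $h$ to $h+tu$, the zero residuals $h(\bm{x}_i)-z_i$ remain zero and no other residual crosses zero. Thus $h+tu$ satisfies \eqref{eq_sides} and interpolates more points than $h$, a contradiction.
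\end{proof}

\begin{theorem}
\label{theorem_main}
Assume that the $\bm{x}_i$ affinely span $\mathbb{R}^d$. Then every CPWL interpolation of $S$ has a well-behaved version.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem_main}]
Let $f$ be a CPWL interpolation of $S$ with pieces $f_k$ and domains $D_k$, $k=1,\dots,P$. Let $g_k$ be the function given by Lemma~\ref{lemma_tilt} for $\ell=f_k$. For $\bm{x}\in D$, define
\begin{equation}
\label{eq_maxmin}
g(\bm{x})=\max_{i=1,\dots,N}\ \min_{k\in K_i}\ g_k(\bm{x}),
\qquad\text{where } K_i=\{k: f_k(\bm{x}_i)\geq z_i\}.
\end{equation}
Each $K_i$ is nonempty because $\bm{x}_i$ lies in some $D_k$. The function $g$ is continuous and equals one of the $g_k$ at each point. Hence it is CPWL, with the compact domains $D'_k=\{\bm{x}\in D: g(\bm{x})=g_k(\bm{x})\}$.

Fix $j$. For every $i$, Lemma~\ref{lemma_two_points} applied to $\bm{x}_i$ and $\bm{x}_j$ gives some $k\in K_i$ with $f_k(\bm{x}_j)\leq z_j$, and then $g_k(\bm{x}_j)\leq z_j$ by \eqref{eq_sides}. So every minimum in \eqref{eq_maxmin} is at most $z_j$ at $\bm{x}_j$. The minimum with $i=j$ is at least $z_j$ there, again by \eqref{eq_sides}. Therefore $g(\bm{x}_j)=z_j$, and $g$ interpolates $S$.

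It follows that $\bm{x}_j\in D'_k$ exactly when $g_k(\bm{x}_j)=z_j$. By Lemma~\ref{lemma_tilt}, this holds for at least $d+1$ indices $j$. It also holds whenever $\bm{x}_j\in D_k$, since then $f_k(\bm{x}_j)=z_j$ and both implications in \eqref{eq_sides} apply. Thus $g$ is a well-behaved version of $f$.
\end{proof}

\begin{corollary}
\label{corollary_approx}
Under the same assumption, every CPWL $\varepsilon$-approximation $f$ of $S$ has a well-behaved version.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary_approx}]
Apply Theorem~\ref{theorem_main} to $(\bm{x}_i,f(\bm{x}_i))_{i=1,\dots,N}$.
\end{proof}

\begin{remark}
In \cite{PLP25}, $N\geq d+1$ and any $d+1$ of the $\bm{x}_i$ are affinely independent. Such points span $\mathbb{R}^d$, so Theorem~1 and Corollary~1 of that paper are special cases of the results above. Even without general position, each $g_k$ is determined by the points it interpolates. Indeed, the function $u$ in the proof of Lemma~\ref{lemma_tilt} exists whenever the interpolated $\bm{x}_i$ fail to span $\mathbb{R}^d$, so each $D'_k$ contains $d+1$ affinely independent points $\bm{x}_i$.
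\end{remark}

\begin{remark}
The domains $D'_k$ are finite unions of polytopes. As Definition~\ref{def_cpwl} permits, they may be nonconvex or disconnected, and may have lower-dimensional parts. Appendix~\ref{sec_convex} shows that no construction can guarantee convex domains, even when the domains of $f$ are convex.
\end{remark}

\section{Conclusions}
\label{sec_conclusions}

The existence of well-behaved versions comes down to one property of the pieces of an interpolation: for any ordered pair of data points, some piece passes on or above the first and on or below the second. This property survives any tilt that crosses no data point, and it is all that the max-min formula needs in order to interpolate the data.

Like the original statement, Theorem~\ref{theorem_main} preserves the number $P$ of affine pieces, counted with repetition. It makes no claim about the numbers of pieces of the two convex functions in a DC representation, which are the parameters of the MILP formulations in \cite{KL21,PLP25}.

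\begin{thebibliography}{XLDX21}

\bibitem[BT97]{BT97}
Dimitris Bertsimas and John Tsitsiklis.
\newblock {\em Introduction to Linear Optimization}.
\newblock Athena Scientific, 1997.

\bibitem[KL21]{KL21}
Kody Kazda and Xiang Li.
\newblock Nonconvex multivariate piecewise-linear fitting using the difference-of-convex representation.
\newblock {\em Computers \& Chemical Engineering}, 150:107310, 2021.

\bibitem[KS87]{KS87}
Anita Kripfganz and R.~Schulze.
\newblock Piecewise affine functions as a difference of two convex functions.
\newblock {\em Optimization}, 18(1):23--29, 1987.

\bibitem[Ovc02]{Ovc02}
Sergei Ovchinnikov.
\newblock Max-min representation of piecewise linear functions.
\newblock {\em Beitr\"age zur Algebra und Geometrie}, 43(1):297--302, 2002.
\newblock arXiv:math/0009026.

\bibitem[PLP25]{PLP25}
Quentin Ploussard, Xiang Li, and Matija Pavi\v{c}evi\'{c}.
\newblock Tightening the mixed integer linear formulation for the piecewise linear approximation in general dimensions.
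\newblock arXiv:2508.09395, 2025.
\newblock Journal version: Tightening the difference-of-convex formulation for the piecewise linear approximation in general dimensions, {\em INFORMS Journal on Optimization}, doi:10.1287/ijoo.2025.0074.

\bibitem[TM99]{TM99}
J.~M. Tarela and M.~V. Mart\'{\i}nez.
\newblock Region configurations for realizability of lattice piecewise-linear models.
\newblock {\em Mathematical and Computer Modelling}, 30(11--12):17--27, 1999.

\bibitem[XLDX21]{XLDX21}
Jun Xu, Yunjiang Lou, Bart De~Schutter, and Zhenhua Xiong.
\newblock Error-free approximation of explicit linear MPC through lattice piecewise affine expression.
\newblock arXiv:2110.00201, 2021.

\bibitem[ZB24]{ZB24}
Yani Zhang and Helmut B\"olcskei.
\newblock Cellular automata, many-valued logic, and deep neural networks.
\newblock arXiv:2404.05259, 2024.

\end{thebibliography}

\section*{Appendix}

\appendix

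\section{Convexity of the affine domains}
\label{sec_convex}

The following example explains why Theorem~\ref{theorem_main} has to allow nonconvex domains.

\begin{proposition}
\label{prop_convex}
For $d=2$, there is a data set in general position and a CPWL interpolation of it, with four convex polygonal domains, such that every well-behaved version has a nonconvex domain.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop_convex}]
The rays from the origin through $(1,0)$, $(0,1)$, $(-2,-1)$ and $(-1,-2)$ cut the $(\xi,\eta)$-plane into four closed convex cones $C_1,\dots,C_4$, numbered counterclockwise from the positive quadrant $C_1$. The pieces
$$f_1=0,\qquad f_2=-\xi/2,\qquad f_3=\eta-\xi,\qquad f_4=\eta/2$$
on these cones define a continuous function $f$. Sample $f$ at $(1,0)$, at $(0,1)$, and at three interior points of each of $C_2,C_3,C_4$. Choose these nine points in the open negative quadrant, with $f\neq0$ at each, so that all eleven points are in general position. Set $D_k=D\cap C_k$.

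Let $g$ be a well-behaved version of $f$. For $k=2,3,4$, the piece $g_k$ agrees with $f_k$ at three noncollinear points, so $g_k=f_k$ and $g_k(\bm{0})=0$. The piece $g_1$ vanishes at $(1,0)$ and $(0,1)$, so $g_1=\lambda(1-\xi-\eta)$ for some $\lambda$. Its domain $D'_1$ contains a third data point, which lies in the open negative quadrant and has a nonzero value. Hence $\lambda\neq0$, and the origin lies in the convex hull of $D'_1$.

Suppose that $D'_1$ is convex. Then $g(\bm{0})=\lambda$. Choose a data point $\bm{y}$ in the negative quadrant with $g(\bm{y})/\lambda<0$, taking it from $C_4$ if $\lambda>0$ and from $C_2$ otherwise. Lemma~\ref{lemma_two_points}, applied to $g/\lambda$, gives an index $k$ with $g_k(\bm{0})/\lambda\geq1$ and $g_k(\bm{y})/\lambda<0$. The first inequality forces $k=1$. The second then fails, because $1-\xi-\eta$ is positive on the negative quadrant.
\end{proof}

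\end{document}
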